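# Exact Exponents for Best-scored Random Density Forests under Heavy Tails and in Supremum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence exponents of the best-scored random forest density estimator of Hang and Wen (2019) for Hölder densities on $\mathbb R^d$. First, for forests of fixed or subpolynomial size, we find the exact $L_1$ exponent under polynomial, exponential and compact tails. The upper bounds improve the known ones for the same estimator, and the lower bounds hold for every number of splits and every rule for selecting trees. Second, under polynomial tails, we show that a large purely random forest is polynomially less accurate than a typical single tree, and we compute its exact exponent. Selecting the better of two candidates for each tree already gives a polynomial improvement. Third, in dimension $d\ge2$, we find the exact $L_\infty$ exponent as a function of the numbers of trees and candidates. This exponent is zero for forests of fixed size, which corrects an earlier claim, and it rises to $\alpha/(\alpha+d(2+\alpha))$ for large forests.

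## 1 Introduction

Density estimation underlies many procedures in clustering, classification and anomaly detection. Averages of histograms on random partitions are attractive for this task because they are simple to compute and can be built in parallel. A classical random partition is the purely random one of Breiman (2000), which repeatedly chooses a cell, a direction and a cut point uniformly. Hang and Wen (2019) used it to define the *best-scored random density forest*, in which each tree is selected from several independent candidates. They stated $L_1$ rates under three tail assumptions, and an $L_\infty$ rate for compactly supported densities.

Several related models have been studied. For the same partition in classification, Biau et al. (2008) proved consistency, and Gao and Zhou (2020) obtained the rate $n^{-1/(8d+2)}$. For balanced trees with uniform cuts, Arlot and Genuer (2014) analysed the bias, and Bettinger et al. (2026) obtained pointwise deviation bounds. Midpoint cuts were treated by Klusowski (2021) in regression and by Wen and Hang (2022) in density estimation. Mondrian forests, whose cuts depend on the size of the cell, attain minimax rates on a cube (Mourtada et al., 2020). These works do not give the true rates of the best-scored density forest. Nor do the existing bounds show that selection changes a rate: the exponents of Hang and Wen (2019) and Hang et al. (2019) do not involve the number of candidates.

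This paper makes three contributions.

*(i)* We replace the three $L_1$ rates of Hang and Wen by rates with larger exponents, and we prove that the new exponents are exact.

*(ii)* Under polynomial tails, we show that averaging many unselected trees loses a power of $n$. A fixed number of candidates per tree removes all but an arbitrarily small part of this loss.

*(iii)* We find the exact dependence of the $L_\infty$ exponent on the numbers of trees and candidates.

Section 2 defines the estimators. Section 3 states and discusses the main results. Section 4 presents the error analysis, Section 5 contains the proofs, and Section 6 concludes.

## 2 Methodology

### 2.1 Notations

Let $X_1,\dots,X_n$ be independent with law $\mathrm P$ and density $f$ with respect to the Lebesgue measure $\mu$. Let $\mathrm D$ be their empirical measure, and put $B_r=[-r,r]^d$. A box $A$ has side lengths $\ell_j(A)$, and $\operatorname{diam}A=\max_j\ell_j(A)$.

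Fix $\alpha\in(0,1]$. The class $\mathcal F$ consists of the densities with $|f(x)-f(y)|\le L\|x-y\|_\infty^\alpha$ on $\mathbb R^d$ that satisfy a specified one of the following conditions:

- **(T1)** $\mathrm P(B_r^c)\le Kr^{-\eta d}$ for all $r\ge1$;
- **(T2)** $\mathrm P(B_r^c)\le Ke^{-\beta r^\eta}$ for all $r\ge1$;
- **(T3)** $\mathrm P(B_{r_0}^c)=0$.

Here $K,\beta,\eta>0$ and $r_0\ge1$ are fixed. In lower bounds we assume that $L$ exceeds a constant depending only on $d$.

The symbols $\mathbb P$ and $\mathbb E$ refer to all sources of randomness, and $\mathbb E_{\mathrm D}$ refers to the sample alone. The constants $c,C>0$, and those implicit in $\lesssim$, never depend on $n$, $f$, or the parameters $r,p,m$ introduced below. We write *w.h.p.* for "with probability tending to one".

### 2.2 Purely Random Partitions

Start from $\mathcal A_0=\{B_r\}$ with $r\ge1$. To pass from $\mathcal A_{p-1}$ to $\mathcal A_p$, choose a cell and a coordinate uniformly, and cut the corresponding side at a uniform point. Cells are closed on the left in each coordinate, and $A_p(x)$ denotes the cell containing $x$.

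### 2.3 Best-scored Random Density Trees and Forest

For a probability measure $Q$ and a partition $\mathcal A$ of $B_r$, put
$$f_{Q,\mathcal A}=\sum_{A\in\mathcal A}\frac{Q(A)}{\mu(A)}\mathbf 1_A .$$
For each $b\le m$, draw $k$ candidates with the law of $\mathcal A_p$. All $mk$ candidates are independent of each other and of the data. A *selection rule* picks one partition $\mathcal A^b$ from the $b$th group, and the forest is
$$\hat f=\frac1m\sum_{b=1}^m f_{\mathrm D,\mathcal A^b}.$$
The case $k=1$ is the purely random forest. A rule may depend in any measurable way on the candidates, the data and additional randomness. This covers the cross-validated likelihood of Hang and Wen. We also use two particular rules.

- The *hold-out rule* is minimum distance selection (Yatracos, 1985; Devroye and Lugosi, 2001). Let $g_1,\dots,g_k$ be the candidate trees and $Y_{jl}=\{g_j>g_l\}$. The rule minimizes $\max_{j,l}|\int_{Y_{jl}}g_i-\mathrm D'(Y_{jl})|$ over $i$, where $\mathrm D'$ is the empirical measure of a second sample of size $n$. Splitting one sample into halves changes only constants.
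- The *volume rule* picks the candidate whose smallest occupied cell has the largest volume.

## 3 Main Results and Statements

### 3.1 Results on Convergence Rates under $L_1$-Norm

Put $\xi=1/\eta$ under (T1), and $\xi=0$ under (T2) or (T3). Define
$$\phi(a)=\frac a{2+a},\qquad \psi(v)=\frac v{2-v},\qquad \kappa=\xi+\frac{d(1+\xi)}\alpha .$$
Let $T$ be the positive root of $(T+2\xi)(T-d)=2\kappa T$. Let $v_*$ be the largest $v\in(0,1/2]$ such that $T\psi(v)^2\le1$ and $2\xi\psi(v)\le1-v$. Set
$$N=\frac1{v_*}+\frac T{2-v_*}.$$
For $\xi=0$ we have $T=T_0:=d(2+\alpha)/\alpha$, and
$$N=\begin{cases}2+2T_0/3,&T_0\le9,\\ (1+\sqrt{T_0})^2/2,&T_0>9.\end{cases}$$

**Theorem 1.** *Let $mk=n^{o(1)}$ and $\delta>0$, and use any selection rule.*

*(a) Under (T1), take $r=2n^{\xi/(dN)}$ and $p=\lceil r^{2d}n^{T/N}\rceil$. Otherwise take $p=\lceil n^{T/N}\rceil$, with $r=2\max\{1,(\beta^{-1}\log n)^{1/\eta}\}$ under (T2) and $r=2r_0$ under (T3). Then, for some $c>0$ and all large $n$,*
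$$\sup_{f\in\mathcal F}\mathbb P\bigl(\|\hat f-f\|_1>n^{-1/N+\delta}\bigr)\le n^{-c}.$$
*Under (T2) and (T3), moreover, $\mathbb E\|\hat f-f\|_1\lesssim k\,r^{d+\alpha}n^{-1/N}$ for all $m$ and $k$.*

*(b) For all sequences $p=p_n$ and $1\le r=r_n\le n^{O(1)}$,*
$$\sup_{f\in\mathcal F}\mathbb P\bigl(\|\hat f-f\|_1>n^{-1/N-\delta}\bigr)\to1 .$$

### 3.2 Convergence Rates for Large Forests under Polynomial Tails

Put $\bar a=\alpha/(1+\xi)$ and $\bar T=\kappa(2+\bar a)$. Let $\bar v$ be the largest $v\in(0,1/2]$ such that $\bar T\psi(v)^2\le1$ and $(1+\xi)v\le1$. Set
$$\bar N=\frac1{\bar v}-\xi+\frac{\bar T}{2-\bar v}.$$

**Theorem 2.** *Assume (T1), let $m=m_n$ be arbitrary, and write $\mathcal R=\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_1$. Then $\bar N>N$, and the following hold for every $\delta>0$.*

*(a) Let $k=1$. With $r=2n^{\xi/(d\bar N)}$ and $p=\lceil n^{\bar T/\bar N}\rceil$, we have $\mathcal R\lesssim n^{-1/\bar N}\log n$. For all $p_n$ and $1\le r_n\le n^{O(1)}$, we have $\mathcal R\ge n^{-1/\bar N-\delta}$ for large $n$. If $m\ge n$, then also*
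$$\sup_{f\in\mathcal F}\mathbb P\bigl(\|\hat f-f\|_1>n^{-1/\bar N-\delta}\bigr)\to1 .$$

*(b) Let $k=2$ and use the hold-out rule. There are $\varepsilon_0>0$ and sequences $r_n,p_n$ for which $\mathcal R\lesssim n^{-1/\bar N-\varepsilon_0}$.*

*(c) There is a fixed $k=k(\delta)$ for which the hold-out rule, with the parameters of Theorem 1(a), gives $\mathcal R\lesssim n^{-1/N+\delta}$.*

### 3.3 Results on Convergence Rates under $L_\infty$-Norm

Fix $k\ge1$, and let $m=n^{\nu+o(1)}$ with $\nu\ge0$. Put
$$y(\theta)=\tfrac12\Bigl(\sqrt\theta+\sqrt{1+\nu/k}\Bigr)^2 .$$
Let $\gamma_0$ be the positive solution of $y(T_0\gamma_0)+\gamma_0=1+\nu$, and define
$$\gamma=\gamma(\nu,k)=\min\Bigl\{\nu,\ \gamma_0,\ \frac1{T_0+1}\Bigr\}.$$

**Theorem 3.** *Assume (T3), and let $\delta>0$.*

*(a) Let $\nu>0$, $r=2r_0$ and $p=\lceil n^{T_0\gamma}\rceil$. With the volume rule, for some $c>0$ and all large $n$,*
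$$\sup_{f\in\mathcal F}\mathbb P\bigl(\|\hat f-f\|_\infty>n^{-\gamma+\delta}\bigr)\le n^{-c}.$$
*If $\gamma$ is replaced throughout by $\gamma(\nu,1)$, the same holds for every selection rule.*

*(b) Let $d\ge2$ and fix $r\ge r_0$. For every sequence $p_n$ and every selection rule,*
$$\sup_{f\in\mathcal F}\mathbb P\bigl(\|\hat f-f\|_\infty>n^{-\gamma-\delta}\bigr)\to1 .$$

### 3.4 Comments and Discussions

The $L_1$ exponents stated by Hang and Wen are $1/(2+4\kappa/0.22)$ under (T1) and (T2), and $1/(2+2\kappa/0.22)$ under (T3). Ours satisfy $N\le\bar N\le2+2\kappa$, by Lemma 8. The table gives the reciprocal exponents for $d=2$ and $\alpha=\eta=1$.

| Loss and tail | Stated by Hang and Wen | Exact value |
|---|---|---|
| $L_1$, (T1) | 92.9 | 8.93 (9.29 for large unselected forests) |
| $L_1$, (T2) | 38.4 | 6 |
| $L_1$, (T3) | 20.2 | 6 |
| $L_\infty$, (T3) | 317 | 7 for large forests, $\infty$ for fixed $m$ |

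In the last row, the rate $n^{-1/7}$ requires about $n^{4.48}$ trees when $k=1$, and about $n^{1.80}$ trees when $k=2$.

With $\nu=0$, Theorem 3(b) shows that the polynomial $L_\infty$ bounds stated by Hang and Wen for trees and fixed forests cannot hold uniformly over $\mathcal F$ when $d\ge2$. Their argument treats the cuts leading to the longest cell as if that cell had been chosen in advance. For $d\ge3$ the failure can be seen directly. In the time scale of Section 4, the cells never cut in the first direction form a branching process with birth rate $(d-1)/d$ and death rate $1/d$. It survives with probability $(d-2)/(d-1)$, so the largest diameter does not tend to zero.

Informally, $N$ and $\bar N$ differ because polynomial tails force $r$ to be a power of $n$. The bulk of the distribution then stays inside a single cell for many cuts. In a typical tree this cell shrinks at its typical speed. A large forest also contains the rare trees in which it shrinks much too quickly or too slowly, and these trees dominate the error. Selection removes most of them.

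Our lower bounds concern this family of estimators, which they show is not minimax: under (T3), $N>2+d/\alpha$. For minimax theory with tail conditions, see Goldenshluger and Lepski (2014). As in the original paper, the tuning uses $\alpha$ and the tail parameters. The gains from selection are proved for the two rules of Section 2.3, and we do not claim them for the likelihood score.

## 4 Error Analysis

### 4.1 The Geometry of the Partition

We use the classical Yule embedding (see Chauvin et al., 2005). Cut every cell independently at rate one, and write $\mathcal A(t)$ for the partition at time $t$ and $A(x,t)$ for the cell of $x$. Then $\mathcal A(t)=\mathcal A_{\Pi(t)}$, where $\Pi$ is independent of $(\mathcal A_p)_p$ and $\mathbb P(\Pi(t)\ge p)=(1-e^{-t})^p$.

Put $t_p=\log(p+1)$. Both $\{\Pi(t_p)\ge p\}$ and $\{\Pi(t_p)\le p\}$ have probability at least $1/e$. Hence, if $F\ge0$ is increasing or decreasing under refinement and $0\le u\le t_p$,
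$$\mathbb EF(\mathcal A_p)\le e\,\mathbb EF(\mathcal A(t_p)),\qquad \mathbb P\bigl(\Pi(t_p-u)>p\bigr)\le\exp(-e^u).\tag{1}$$

Let $S_1,\dots,S_d$ be independent compound Poisson processes with rate $1/d$ and exponential jumps of mean $1/2$. Then $\mathbb Ee^{-aS_j(t)}=e^{-t\phi(a)/d}$ for $a>-2$. We shall often use
$$\psi(v)=-\phi(-v),\qquad \phi^2=\phi-a\phi',\qquad \psi^2=v\psi'-\psi,\qquad \psi'=\tfrac12(1+\psi)^2.\tag{2}$$

Let $G_j(t)$ be the geometric mean of the distances from $x$ to the two faces of $A(x,t)$ orthogonal to direction $j$.

**Lemma 4.** *Start the process from a box $A_0$ with $x$ in its interior.*

*(a) The process $(\log(G_j(0)/G_j(t)))_j$ has the law of $(S_j(t))_j$. If instead $x$ is uniform in $A_0$, the same holds with $\ell_j(A(x,t))$ in place of $G_j(t)$.*

*(b) For $0<a\le1$ and $0<v<2$,*
$$\mathbb E\,\ell_j(A(x,t))^a\lesssim\ell_j(A_0)^ae^{-t\phi(a)/d},\qquad \mathbb E\,\mu(A(x,t))^{-v}\le e^{t\psi(v)}\prod_jG_j(0)^{-v}.$$

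*(c) Fix $C_0,\delta>0$. Let $A_0=B_r$, $x\in B_{r/2}$ and $t\le C_0s$. For large $s$, with probability at least $1-e^{-cs}$, the distances from $x$ to all faces of $A(x,t)$ lie between $re^{-t/(2d)-\delta s}$ and $re^{-t/(2d)+\delta s}$.*

The assertion for uniform $x$ is the usual description of a tagged fragment (Bertoin, 2006). The mean of $G_j^2$ appears in the bias analysis of Arlot and Genuer (2014).

The next lemma finds cells of prescribed shape in a region that may be much smaller than $B_r$. For $\mathbf a\in(-2,\infty)^d$, put
$$I=\frac1d\sum_j\phi(a_j)^2,\qquad H=I-\frac1d\sum_j\phi'(a_j)=\frac1d\sum_j\frac{a_j^2-2}{(2+a_j)^2}.$$
Given $\delta>0$, say that a box has *type* $(\mathbf a,s,R)$ if
$$|\log(\ell_j/R)+s\phi'(a_j)/d|\le\delta s\quad\text{for all }j .$$
Let $Q_R=[R/4,R/2]^d$ and $Q_R^+=[R/8,5R/8]^d$.

**Lemma 5.** *Fix $\mathbf a$, $\delta$ and $C_0$. Start from $B_r$, let $1\le R\le r\le e^{C_0s}$, and put $t=s+2d\log(r/R)$. Let $V$ be the total volume of the cells of $\mathcal A(t)$ that lie in $Q_R$ and have type $(\mathbf a,s,R)$. The following hold for large $s$.*

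*(a) If $H\le0$, then $\mathbb P(V\ge R^de^{-s(I+\delta)})\ge1-e^{-cs}$.*

*(b) If $H>0$, then $\mathbb P(V>0)\ge e^{-s(H+\delta)}$.*

*(c) For each $x\in B_{r/2}$, with probability at least $e^{-s(I+\delta)}$, the cell $A(x,t+1)$ has type $(\mathbf a,s,R)$ and $\mathcal A(t+1)$ has at least $e^t$ cells.*

### 4.2 Bounding the Error from Above

For a fixed partition, write $\Phi(\mathcal A)=\mathbb E_{\mathrm D}\|f_{\mathrm D,\mathcal A}-f\|_1$.

**Proposition 6.** *Fix $0<a\le\alpha$ and $0<v\le1/2$. Let $f\in\mathcal F$ and $r\ge2$.*

*(a) We have*
$$\mathbb E\Phi(\mathcal A_p)\lesssim\mathrm P(B_{r/2}^c)+r^ap^{-\phi(a)/d}\int_{B_{r/2}}f^{1-a/\alpha}+(nr^d)^{-v}p^{\psi(v)}\int_{B_{r/2}}f^{1-v}.$$

*(b) Assume (T1), and fix $C_0,\delta>0$. Suppose that $r^{2d}\le p\le n^{C_0}$, and put $q=pr^{-2d}$. For large $n$, with probability at least $1-n^{-c}$,*
$$\Phi(\mathcal A_p)\le Cr^{-\eta d}+n^\delta\Bigl[q^{-\phi(a)/d}+r^{\eta(\kappa a-d)}p^{-\phi(a)/d}+n^{-v}q^{\psi(v)}+r^{-\eta d(1-v)}n^{-v}p^{\psi(v)}\Bigr].$$

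### 4.3 Bounding the Error from Below

Under (T1), call $(R,\lambda)$ *admissible* if $R\ge1$ and $0<\lambda\le R^{-d(1+\eta)}$. Under (T2) and (T3), require $R=1$ and $0<\lambda\le1$.

Fix a Lipschitz density $f_0$ supported in $[-1,0]^d$. Fix also a Lipschitz function $0\le\chi\le1$ that is supported in $[0,1]^d$ and equals one on $Q_1^+$. For a small constant $c_0\le1/2$, consider
$$f(x)=c_0\lambda\,\chi(x/R)\,\sigma(x)+c_ff_0(x),$$
where $c_f\in[1/2,1]$ makes the integral one. We call $f$ the *plateau* if $\sigma=1$. We call it the *ripple* if $\sigma(x)=(\sin(2\pi x_1/h))_+$ with $h=\lambda^{1/\alpha}$.

**Proposition 7.** *For admissible $(R,\lambda)$, both densities belong to $\mathcal F$.*

*(a) Let $f$ be the ripple, with $h\le1/8$. Every box $A$ that meets $Q_R$ and has $\ell_1(A)\ge h$ satisfies*
$$\mu(A\cap\{f=0\})\ge\mu(A)/24,\qquad \mathrm P(A)\gtrsim\lambda\,\mu(A\cap Q_R^+).$$

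*(b) Let $f$ be the plateau, $R\le r$ and $0<h\le R/8$. For any fixed partitions $\mathcal A^1,\dots,\mathcal A^m$ of $B_r$,*
$$\mathbb E_{\mathrm D}\|\hat f-f\|_1\ge\frac{c\lambda}{\sqrt{1+n\lambda h^d}}\cdot\frac1m\sum_b\mu\{x\in Q_R:\operatorname{diam}A^b(x)\le h\}-\frac C{\sqrt n}.$$

In the setting of (a), let $\Gamma$ be the union of the cells of $\mathcal A$ that meet $Q_R$ and have $\ell_1\ge h$. Summing over these cells gives
$$\int_{\{f=0\}}f_{\mathrm D,\mathcal A}\ge\frac{\mathrm D(\Gamma)}{24},\qquad \mathrm P(\Gamma)\gtrsim\lambda\,\mu(\Gamma\cap Q_R).\tag{3}$$
Since $\|\hat f-f\|_1\ge\int_{\{f=0\}}\hat f$, this error cannot cancel between trees.

## 5 Proofs

Throughout, $\delta$ is small and fixed, and $n$ is large. We write $O(\delta)$ for a quantity bounded by $C\delta$, with $C$ independent of $\delta$ and $n$. Since $\delta$ is arbitrary, it suffices to prove each assertion with $O(\delta)$ in the exponent.

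**Proof of Lemma 4.** (a) The cell of $x$ is cut in each direction at rate $1/d$, independently across directions. Given the side of $x$ on which a cut falls, the distance on that side is multiplied by a uniform variable $U$, and the other distance is unchanged. So $G_j$ is multiplied by $\sqrt U$, independently of the past, and $-\log\sqrt U$ is exponential with mean $1/2$.

If $x$ is uniform, the relative length of the piece containing it has density $2u$ on $(0,1)$, which is the law of $\sqrt U$. The point $x$ is again uniform in that piece.

(b) The second bound follows from (a) and $\ell_j\ge G_j$. For the first, rescale so that $\ell_j(A_0)=1$. Suppose that $x$ has relative position $u$ in a side of length $\ell$. The length $\ell'$ after one cut satisfies
$$\mathbb E\,\ell'^a=\ell^a\,\frac{2-u^{1+a}-(1-u)^{1+a}}{1+a}\le\ell^a\,\frac{1+2u(1-u)}{1+a}\le\frac{\ell^a+G_j^a}{1+a}.$$
The $a$th moment $M_i$ of the length after $i$ cuts therefore satisfies
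$$M_{i+1}\le\frac{M_i+(1+a/2)^{-i}}{1+a},$$
which gives $M_i\lesssim(1+a/2)^{-i}$. Now average over a Poisson number of cuts with mean $t/d$.

(c) Both $\phi(a)$ and $\psi(a)$ equal $a/2+O(a^2)$. Apply Markov's inequality with a small fixed power, using (a) and (b). With probability at least $1-e^{-cs}$, for all $j$,
$$\ell_j\le re^{-t/(2d)+\delta s/3},\qquad G_j\ge re^{-t/(2d)-\delta s/3}.$$
Both distances in direction $j$ lie between $G_j^2/\ell_j$ and $\ell_j$. ∎

**Proof of Lemma 5.** *Step 1: the unit cube.* We follow the moment method of Biggins (1992) for additive martingales. Start from the unit cube, and put
$$\varphi(\mathbf a)=\frac1d\sum_j\phi(a_j),\qquad w_s(A)=e^{s\varphi(\mathbf a)}\mu(A)\prod_j\ell_j(A)^{a_j},\qquad W_s=\sum_{A\in\mathcal A(s)}w_s(A).$$
By Lemma 4(a) and the branching property, $W$ is a martingale with mean one.

Given $\varepsilon>0$, call a cell good if $|\log\ell_j+s\phi'(a_j)/d|\le\varepsilon s$ for all $j$. Let $V_0$ be the total volume of the good cells and $W'_s$ their contribution to $W_s$. By (2),
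$$W_s'=V_0\,e^{s(I+O(\varepsilon))}.$$
The mean $\mathbb EW'_s$ is the probability that $|S_j(s)-s\phi'(a_j)/d|\le\varepsilon s$ for all $j$, under the law tilted by $\exp(-\sum_ja_jS_j(s))$. The tilted $S_j$ is a Lévy process with mean $s\phi'(a_j)/d$. Hence $\mathbb EW_s'\to1$.

For $q>1$ close to one, Lemma 4(a) gives $\mathbb E\sum_Aw_s(A)^q=e^{s\zeta(q)}$, where
$$\zeta(q)=q\varphi(\mathbf a)-\varphi\bigl((q(1+a_j)-1)_j\bigr),\qquad\zeta(1)=0,\quad\zeta'(1)=H.$$
Also $\mathbb EW_1^q<\infty$. This follows from Hölder's inequality with a slightly larger $q$, because the number of cells at time one is geometric.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Z_i|^q\le2\sum\mathbb E|Z_i|^q$ for martingale differences and $1\le q\le2$. We apply it over integer times, and within each increment
$$W_{i+1}-W_i=\sum_{A\in\mathcal A(i)}w_i(A)\,(W_1^A-1),$$
where the $W_1^A$ are independent copies of $W_1$. It yields $\mathbb EW_s^q\lesssim(s+1)e^{s\zeta(q)_+}$. For large $s$, Hölder's inequality gives
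$$\tfrac14\le\mathbb E\bigl[W_s'\mathbf 1\{W_s'\ge\tfrac14\}\bigr]\le(\mathbb EW_s^q)^{1/q}\,\mathbb P(W_s'\ge\tfrac14)^{1-1/q}.$$
Taking $q$ close enough to one, we obtain for large $s$
$$\mathbb EV_0\ge e^{-s(I+O(\varepsilon))},\qquad\mathbb P\bigl(V_0\ge e^{-s(I+O(\varepsilon))}\bigr)\ge e^{-s(H_++\varepsilon)}.\tag{4}$$

*Step 2: parts (a) and (b).* Take $\varepsilon\ll\varepsilon_1\ll\delta$, and put $t_1=2d\log(r/R)+4d\varepsilon_1s$. Let $Q'$ be the cube concentric with $Q_R$ and half as wide. Fix $x\in Q'$. By Lemma 4(c), with probability at least $1-e^{-cs}$, all sides of $A(x,t_1)$ lie in $[2Re^{-3\varepsilon_1s},2Re^{-\varepsilon_1s}]$. Such a cell is contained in $Q_R$.

By Markov's inequality, with probability at least $1-2e^{-cs}$ these cells cover half of $Q'$. There are then at least $ce^{d\varepsilon_1s}$ of them. They evolve independently, as rescaled unit cubes, for the remaining time $s(1-4d\varepsilon_1)$. If the event in (4) occurs in any one of them, then $V\ge R^de^{-s(I+\delta)}$. This proves (b). If $H\le0$, the probability that it occurs in none is at most $\exp(-ce^{(d\varepsilon_1-\varepsilon)s})$, which proves (a).

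*Step 3: part (c).* With probability bounded below, the cell of $x$ is cut exactly twice in each direction by time one. Given this event, the pairs of distances from $x$ to opposite faces are independent. Each pair has density at least $(2r)^{-2}$ on $[0,r/2]^2$.

Change variables to side length and relative position. The law of $A(x,1)$ then dominates a constant multiple of a law under which the sides lie in $[r/4,r/2]$ and, given the sides, $x$ is uniform in the cell. From such a start, the logarithms of the sides decrease according to $(S_j)$.

Over the next $2d\log(r/R)$ units of time, each decrease is $\log(r/R)+o(s)$ w.h.p., by Chebyshev's inequality. To the final $s$ units we apply the first bound in (4). So $A(x,t+1)$ has the required type with probability at least $e^{-s(I+\delta/2)}$.

Finally, the piece removed by the first cut evolves independently for a time at least $t$. It produces at least $e^t$ cells with probability at least $1/4$. ∎

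**Proof of Proposition 6.** Since $\int f_{\mathrm D,\mathcal A}\le1$, we have $\|f_{\mathrm D,\mathcal A}-f\|_1\le2\int(f-f_{\mathrm D,\mathcal A})_+$.

Put $\omega=L(\operatorname{diam}A(x))^\alpha$. If $\omega>f(x)$, bound the integrand by $f(x)$. Otherwise $f_{\mathrm P,\mathcal A}(x)\le2f(x)$, and the mean of the integrand is at most
$$\omega+\min\Bigl\{4f(x),\sqrt{2f(x)/(n\mu(A(x)))}\Bigr\}.$$
Bounding minima by weighted geometric means gives
$$\Phi(\mathcal A)\lesssim\mathrm P(B_{r/2}^c)+\int_{B_{r/2}}f^{1-a/\alpha}(\operatorname{diam}A(x))^a\,dx+\int_{B_{r/2}}f^{1-v}\bigl(n\mu(A(x))\bigr)^{-v}dx.\tag{5}$$
Each integral is monotone under refinement. Part (a) now follows from (1) and Lemma 4(b).

For (b), divide $B_{r/2}$ into the shells $\Sigma_R=B_R\setminus B_{R/2}$ with $R=r/2,r/4,\dots$, ending with the whole cube $B_R$ once $R<2$. By Hölder's inequality and (T1),
$$\int_{\Sigma_R}f^{1-u}\lesssim R^{du-\eta d(1-u)},\qquad0\le u\le1.\tag{6}$$

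For a given shell, put $t'=2d(\log(r/R)-2\delta\log n)_+\le t_p$. With probability at least $1-n^{-c}$, the cube $B_R$ lies in a single cell of $\mathcal A(t')$, and each of its points is at a distance between $R$ and $2Rn^{3\delta}$ from each face. This is immediate if $t'=0$. Otherwise it follows from Lemma 4(c) at the origin.

On this event, apply Lemma 4(b) from time $t'$, and note that $e^{t_p-t'}=qR^{2d}n^{O(\delta)}$. For $\mathcal A(t_p)$, the contributions of $\Sigma_R$ to the two integrals in (5) have conditional means at most
$$n^{O(\delta)}R^{\eta(\kappa a-d)}(qR^{2d})^{-\phi(a)/d}\quad\text{and}\quad n^{O(\delta)}R^{-\eta d(1-v)}n^{-v}(qR^{2d})^{\psi(v)}.$$
Each expression is a power of $R$, so it is at most the sum of its values at $R=1$ and $R=r$. Apply Markov's inequality and a union bound over the $O(\log n)$ shells. Finally, apply (1) separately to the indicator that each integral exceeds its bound. ∎

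**Proof of Proposition 7.** The first term of $f$ has increments at most $Cc_0\lambda\min\{1,\|x-y\|_\infty/\lambda^{1/\alpha}\}$, which is at most $Cc_0\|x-y\|_\infty^\alpha$. It is supported in $B_R$ and has mass at most $c_0\lambda R^d$. So $f\in\mathcal F$ when $c_0$ is small.

(a) On any interval of length at least $h$, the function $(\sin(2\pi x_1/h))_+$ vanishes on at least a quarter of the interval, and its average is bounded below. The first side of $A\cap Q_R^+$ has length at least $h$, which gives the bound on $\mathrm P(A)$.

If the first side of $A$ misses $[-1,0]$, then $f$ vanishes on at least a quarter of $A$. Otherwise that side contains $[0,1/4]$. Its longer component outside $[-1,0]$ then has length at least $1/4$ and makes up at least a sixth of the side. This gives the factor $1/24$.

(b) Fix $x\in Q_R$. Let $E=x+B_h\subset Q_R^+$, and let $\pi(x)$ be the proportion of indices $b$ with $\operatorname{diam}A^b(x)\le h$. Write $\hat f(x)=n^{-1}\sum_iY_i$, where
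$$Y_i=\frac1m\sum_b\frac{\mathbf 1\{X_i\in A^b(x)\}}{\mu(A^b(x))}.$$
Then $\mathbb E[Y_1\mathbf 1_E(X_1)]\ge c_0\lambda\pi(x)$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\Bigl(\sum_iY_i^2\Bigr)^{1/2}\ge\mathbb E\,\frac{\sum_iY_i\mathbf 1_E(X_i)}{\sqrt{\max\{1,n\mathrm D(E)\}}}\ge\frac{nc_0\lambda\pi(x)}{\sqrt{1+n\mathrm P(E)}}.$$
The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum Z_i|\ge c\,\mathbb E(\sum Z_i^2)^{1/2}$ for independent centred variables. Therefore
$$2\,\mathbb E|\hat f(x)-f(x)|\ge\mathbb E|\hat f(x)-\mathbb E\hat f(x)|\ge\frac cn\Bigl(\mathbb E\bigl(\textstyle\sum_iY_i^2\bigr)^{1/2}-\sqrt n\,\mathbb E\hat f(x)\Bigr).$$
Integrate over $Q_R$, using $\mathrm P(E)\lesssim\lambda h^d$ and $\int\mathbb E\hat f\le1$. ∎

The theorems require some elementary relations between the exponents.

**Lemma 8.** *Put $a_*=2d/(T-d)$. Then*
$$T\phi(a_*)=d,\qquad T+2\xi=\kappa(2+a_*),\qquad v_*N-T\psi(v_*)=1,\tag{7}$$
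$$\bar T\phi(\bar a)=\kappa\bar a=d+\xi\bar a,\qquad\bar v(\bar N+\xi)-\bar T\psi(\bar v)=1.\tag{8}$$
*Moreover, $0<a_*\le\bar a$ and $4\le N\le\bar N\le2+2\kappa$. If $\xi>0$, then $T+2\xi<\bar T$ and $N<\bar N$.*

**Proof.** The identities restate the definitions. The function $a\mapsto\kappa(2+a)-2\xi-d(2+a)/a$ is increasing. It vanishes at $a_*$ and equals $\xi\bar a$ at $\bar a$. So $a_*\le\bar a$ and $T+2\xi\le\bar T$, with strict inequalities if $\xi>0$. In particular $T\ge3$.

The function $v\mapsto1/v+T/(2-v)$ is convex, and it decreases while $T\psi(v)^2\le1$. Using this with $3$ in place of $T$ gives $N\ge4$. Using it with $\bar T$, and comparing $\bar v$ with $\min\{1/2,1/(1+\xi)\}$, gives $\bar N\le2+2\kappa$.

If $\xi=0$, then $N=\bar N$. Suppose that $\xi>0$. If $\bar v\le v_*$, then $N\le1/\bar v+T/(2-\bar v)<\bar N$. If $\bar v>v_*$, then necessarily $2\xi\psi(v_*)=1-v_*$, and so
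$$N=1+\frac{T+2\xi}{2-v_*}<1+\frac{\bar T}{2-\bar v}\le\bar N.\qquad∎$$

**Proof of Theorem 1.** Put $\Lambda=N^{-1}\log n$.

(a) For every rule, $\|\hat f-f\|_1$ is at most $m^{-1}$ times the sum of the errors of all $mk$ candidates. Under (T2) and (T3), use Proposition 6(a) with $a=\alpha$ and $v=v_*$, together with (7) and $\int_{B_{r/2}}f^{1-v}\le r^{dv}$. This gives the bound in expectation, and Markov's inequality gives the bound in probability.

Under (T1), use Proposition 6(b) with $a=a_*$ and $v=v_*$. We have $r^{-\eta d}\lesssim e^{-\Lambda}$. By (7), the first three terms in the bracket are of order $e^{-\Lambda}$. The fourth is of order
$$\exp\bigl(-\Lambda(2-v_*-2\xi\psi(v_*))\bigr)\le e^{-\Lambda}.$$
So all candidates satisfy $\Phi\lesssim n^{-1/N+\delta}$, except on an event of probability at most $mkn^{-c}$. Markov's inequality, applied conditionally on the candidates, completes the proof.

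(b) For $z\in[0,1]$, put
$$R_z=e^{z\xi\Lambda/d},\qquad\lambda_z=e^{-z(1+\xi)\Lambda},\qquad\tau(z)=T+2\xi z.\tag{9}$$
The pair $(R_z,\lambda)$ is admissible whenever $\lambda\le\lambda_z$. Also $\lambda_zR_z^d=e^{-z\Lambda}$ and $\lambda_z^{1/\alpha}=R_ze^{-z\kappa\Lambda/d}$.

Suppose first that $r<R_1$, which can occur only under (T1). The plateau with $R=8r$ and $\lambda=R^{-d(1+\eta)}$ has mass at least $ce^{-\Lambda}$ outside $B_r$, where $\hat f=0$. This proves the assertion in that case.

Now let $r\ge R_1$, and put $p^*=\lceil r^{2d}e^{T\Lambda}\rceil$. We apply Lemma 5(a) at time $t_{p^*}$ with $R=R_z$, so that $s=\tau(z)\Lambda+o(1)$. The consequences we need are monotone under refinement. By (1) and a union bound, they hold w.h.p. for all $mk$ candidates.

*Case $p\le p^*$.* We have $\tau(0)\phi'(a_*)>0$ and $\tau(1)\phi'(a_*)=2\kappa/(2+a_*)<\kappa$. So we may choose $z$ with $\tau(z)\phi'(a_*)=z\kappa$. Take $\mathbf a=(a_*,0,\dots,0)$, for which $H<0$. Use the ripple with $h=R_ze^{-s\phi'(a_*)/d-\delta s}$. Its height $\lambda=h^\alpha$ lies between $\lambda_zn^{-O(\delta)}$ and $\lambda_z$. By (3), w.h.p. every candidate satisfies
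$$\mathrm P(\Gamma)\ge n^{-O(\delta)}\exp\bigl(-\Lambda(z+\tau(z)\phi(a_*)^2/d)\bigr).$$
By (7), $\tau(z)\phi(a_*)=(1-z)d+z\kappa a_*$. With (2), this gives $\tau(z)\phi(a_*)^2=(1-z)d$. Thus $\mathrm P(\Gamma)\ge n^{-1/N-O(\delta)}$. By Chernoff's bound, w.h.p. $\mathrm D(\Gamma)\ge\mathrm P(\Gamma)/2$ for all candidates. The assertion follows from (3).

*Case $p>p^*$.* Write $v=v_*$ and take $\mathbf a=(-v,\dots,-v)$, for which $H<0$. Use the plateau $(R_z,\lambda_z)$, and put $h=R_ze^{-s\psi'(v)/d+\delta s}$. Then
$$n\lambda_zh^d=e^{J(z)\Lambda}n^{O(\delta)},\qquad J(z)=N-z-\tau(z)\psi'(v).$$
By Proposition 7(b), w.h.p. each of the $k^m$ possible forests has conditional mean error at least $n^{-O(\delta)}e^{-\mathcal E(z)\Lambda}-Cn^{-1/2}$. Here, by (2) and (7),
$$\mathcal E(z)=z+\tau(z)\psi(v)^2+\tfrac12J(z)_+=1+z\bigl(1-v-2\xi\psi(v)\bigr)+\tfrac12J(z)_+-vJ(z).$$
Note that $J(0)=(1-T\psi(v)^2)/v\ge0$. If $v=1/2$ or $T\psi(v)^2=1$, then $\mathcal E(0)=1$. Otherwise $2\xi\psi(v)=1-v$, and
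$$J(1)=\tau(1)\Bigl(\frac1{2-v}-\frac2{(2-v)^2}\Bigr)<0 .$$
In that case $\mathcal E(z)=1$ at a zero of $J$. So we can always choose $z$ with $\mathcal E(z)=1$.

Changing one observation changes the error of a fixed forest by at most $2/n$. By McDiarmid's inequality, the errors of all $k^m$ forests are within $n^{-1/3}$ of their conditional means, except with probability at most $2k^m\exp(-n^{1/3}/2)\to0$. Since $N\ge4$, the assertion follows. ∎

**Proof of Theorem 2.** The inequality $\bar N>N$ is part of Lemma 8. Put $\Lambda=\bar N^{-1}\log n$, and define $R_z$ and $\lambda_z$ by (9) with this $\Lambda$.

(a) By (6), $\int_{B_{r/2}}f^{1-u}\lesssim\log r$ whenever $u\le1/(1+\xi)$. Proposition 6(a) with $(a,v)=(\bar a,\bar v)$, together with (8), gives the upper bound.

For the lower bound, we may assume $r\ge R_1$ as before. Put $p^*=\lceil(r/R_1)^{2d}e^{\bar T\Lambda}\rceil$. We apply Lemma 5(c) with $R=R_1$, at points $x\in Q_{R_z}$.

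*Case $p\le p^*$.* Take $t=t_{p^*}$ and $\mathbf a=(\bar a,0,\dots,0)$, so that $s=\bar T\Lambda+o(1)$. Since $\kappa\ge2\xi$, the number $\bar T\phi'(\bar a)=2\kappa/(2+\bar a)$ lies in $[\xi,\kappa]$. Write it as $\xi+z(\kappa-\xi)$. Use the ripple at scale $R_z$ with $h=R_1e^{-s\phi'(\bar a)/d-\delta s}$. Again $\lambda_zn^{-O(\delta)}\le h^\alpha\le\lambda_z$.

On the event in Lemma 5(c), the cell $A_p(x)$ contains $A(x,t+1)$, so $x\in\Gamma$. By (3), the risk is at least
$$n^{-O(\delta)}\exp\bigl(-\Lambda(z+\bar T\phi(\bar a)^2/d)\bigr).$$
By (2) and (8), $\bar T\phi(\bar a)^2=(1-z)d$. The bound is therefore $n^{-1/\bar N-O(\delta)}$.

*Case $p>p^*$.* Take $t=t_{p^*}-\delta\log n$ and $\mathbf a=(-\bar v,\dots,-\bar v)$. By (1), $\mathcal A_p$ refines $\mathcal A(t+1)$ except with probability at most $\exp(-n^\delta/e)$. Use the plateau $(R_z,\lambda_z)$, and put $h=R_1e^{-s\psi'(\bar v)/d+\delta s}$. This tends to zero because $\bar T\psi'(\bar v)\ge\kappa>\xi$. Averaging Proposition 7(b) over the partitions shows that the risk is at least $n^{-O(\delta)}e^{-\mathcal E(z)\Lambda}-Cn^{-1/2}$, where now
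$$J(z)=\bar N+\xi-z(1+\xi)-\bar T\psi'(\bar v),$$
$$\mathcal E(z)=z+\bar T\psi(\bar v)^2+\tfrac12J(z)_+=1+z\bigl(1-(1+\xi)\bar v\bigr)+\tfrac12J(z)_+-\bar vJ(z).$$
Here $J(0)=(1-\bar T\psi(\bar v)^2)/\bar v\ge0$. If $\bar v=1/2$ or $J(0)=0$, take $z=0$. Otherwise $(1+\xi)\bar v=1$ and $J(1)=J(0)-1/\bar v<0$, and we take a zero of $J$. In each case $\mathcal E(z)=1$.

Changing one tree changes the error by at most $2/m$. For $m\ge n$, McDiarmid's inequality in the trees and observations shows that the error is w.h.p. within $n^{-1/3}$ of its mean. This proves the last assertion of (a).

(b) Let $g_i$ be the tree selected by the hold-out rule and $g_j$ any other candidate. Put $\Delta=\max_{l,l'}|(\mathrm D'-\mathrm P)(Y_{ll'})|$. The two trees have the same integral, and the score of $g_i$ is at most that of $g_j$. Hence
$$\|g_i-g_j\|_1=2\int_{Y_{ij}}(g_i-g_j)\le4\|g_j-f\|_1+4\Delta .$$
Let $\Phi_1,\dots,\Phi_k$ be independent copies of $\Phi(\mathcal A_p)$. It follows that, for every $m$,
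$$\mathbb E\|\hat f-f\|_1\le5\,\mathbb E\min_{j\le k}\Phi_j+4k^2n^{-1/2}.\tag{10}$$

Take $r=2R_1n^\iota$ and $p=\lceil e^{\bar T\Lambda}\rceil$, with $\iota\ge0$ small. Apply Proposition 6(b) with $a=a_*$. For $\iota=0$, the four terms in the bracket are of order $e^{-\Lambda}$ raised to the powers
$$\frac{(\bar T-2\xi)\phi(a_*)}d,\quad 1+\frac{\bar T\phi(a_*)-\kappa a_*}d,\quad v\bar N-(\bar T-2\xi)\psi(v),\quad 1+v\Bigl(\bar N-1-\frac{\bar T}{2-v}\Bigr).$$
The first two exceed one by Lemma 8. At $v=\bar v$, the third equals $1+\xi(2\psi(\bar v)-\bar v)>1$. The fourth exceeds one for all $0<v<\bar v$. We fix $v$ slightly below $\bar v$, so that all four exceed one.

Consequently there are $\iota_0,c>0$ such that, for every $0\le\iota\le\iota_0$,
$$\mathbb P(\Phi_1>\varepsilon_n)\le n^{-c},\qquad\varepsilon_n=Cn^{-1/\bar N-\eta d\iota}.$$
Proposition 6(a) gives $\mathbb E\Phi_2\lesssim n^{-1/\bar N+\iota}\log n$. By independence,
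$$\mathbb E\min(\Phi_1,\Phi_2)\le\varepsilon_n+n^{-c}\,\mathbb E\Phi_2 .$$
Choose $\iota=\min\{\iota_0,c/2\}$ and apply (10).

(c) The proof of Theorem 1(a) gives $\mathbb P(\Phi_1>n^{-1/N+\delta})\le n^{-c}$. Since $\Phi_1\le2$, we get $\mathbb E\min_j\Phi_j\le n^{-1/N+\delta}+2n^{-ck}$. Take $k\ge1/c$ in (10). ∎

**Proof of Theorem 3(a).** Put $\theta=T_0\gamma$ and $w=n^{-y(\theta)-\delta}$. Choose $v\in(0,2)$ with $\theta\psi(v)^2=1+\nu/k$. By (2), $\theta\psi'(v)=y(\theta)$. For $x\in B_{r_0}$, Lemma 4(b) and (1) give
$$\mathbb P(\mu(A_p(x))<w)\lesssim w^vp^{\psi(v)}\lesssim n^{-1-\nu/k-v\delta}.$$
Given the data, a candidate therefore has an occupied cell of volume below $w$ with probability $O(n^{-\nu/k-v\delta})$. The volume rule selects such a candidate only if all $k$ candidates in its group have this property. So, with probability at least $1-n^{-c}$, no selected tree has such a cell. For an arbitrary rule, define $\theta,w,v$ with $k=1$ and take a union bound over all candidates.

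The densities in $\mathcal F$ are uniformly bounded. By Bernstein's inequality, with probability at least $1-1/n$, all cells of all candidates satisfy
$$|\mathrm D(A)-\mathrm P(A)|\lesssim\sqrt{\mu(A)\log n/n}+\log n/n .$$
On these two events, the error of a selected tree on a cell $A$ is at most $C\,\mathrm e(A)\log n$, where
$$\mathrm e(A)=(\operatorname{diam}A)^\alpha+\mathbf 1\{\mu(A)<w\}+\mathbf 1\{\mu(A)\ge w\}\Bigl(\frac1{\sqrt{n\mu(A)}}+\frac1{n\mu(A)}\Bigr).$$
We have $\mathrm e(A)\le M:=C(1+1/(nw))$. For $x\in B_{r_0}$, Lemma 4(b) and (1) give
$$\mathbb E\,\mathrm e(A_p(x))\lesssim p^{-1/T_0}+n^{-1}+p^{1/3}n^{-1/2}+p/n\lesssim n^{-\gamma}.$$
The last step uses $\gamma\le1/(T_0+1)$ and $T_0\ge3$.

Let $\Psi(x)$ be the sum of $\mathrm e(A(x))$ over all $mk$ candidates. Its supremum on $B_{r_0}$ is attained at a point each of whose coordinates is either $-r_0$ or the position of a cut. There are at most $(mkp+1)^d$ such points, and each is determined by at most $d$ candidates. Condition on these candidates, which contribute at most $dM$, and apply Chernoff's bound to the others. A union bound gives, with probability at least $1-1/n$,
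$$\sup_{B_{r_0}}\frac\Psi m\lesssim n^{-\gamma}+\frac{M\log n}m\le n^{-\gamma+2\delta}.$$
Here we used $\gamma\le\nu$ and $y(\theta)\le1+\nu-\gamma$.

Finally, let $x\notin B_{r_0}$, and let $x'$ be its coordinatewise projection onto $B_{r_0}$. An occupied cell that contains $x$ also contains $x'$, so $\hat f(x)\le\hat f(x')$. Since $f(x)=f(x')=0$, the bound extends to $\mathbb R^d$. ∎

**Proof of Theorem 3(b).** We prove four claims. Each holds w.h.p. for a suitable $f\in\mathcal F$, whatever the selection rule. We use Lemma 5 with $R=1$, and we transfer monotone events to $\mathcal A_p$ by (1). We also use the following consequence of Markov's inequality: if a single candidate has some property w.h.p., then w.h.p. at least half of the groups consist entirely of candidates with that property.

*Claim 1. If $p\le n^\theta$ with $0<\theta\le1$, then $\|\hat f-f\|_\infty\ge n^{-\theta/T_0-O(\delta)}$.*

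Take $\mathbf a=(\alpha,0,\dots,0)$ and $s=\theta\log n+O(1)$. Use the ripple with $h=e^{-s\phi'(\alpha)/d-\delta s}$. By Lemma 5(a), (2) and (3), a candidate w.h.p. satisfies
$$\mathrm P(\Gamma)\ge h^\alpha e^{-s\phi(\alpha)^2/d}n^{-O(\delta)}=n^{-\theta/T_0-O(\delta)},$$
and then w.h.p. $\mathrm D(\Gamma)\ge\mathrm P(\Gamma)/2$. So (3) gives the bound for the $L_1$ error, which is at most $\mu(B_r)\|\hat f-f\|_\infty$.

*Claim 2. If $p\le n^{4/5}$, then $\|\hat f-f\|_\infty\ge n^{-\nu-O(\delta)}$.*

Take $\mathbf a=(a_1,-1,0,\dots,0)$, with $a_1$ so large that $\phi'(a_1)\le\delta$. Then $H<0$. Since $d\ge2$, we also have $d^{-1}\sum_j\phi'(a_j)\le1+\delta$.

By Lemma 5(a), w.h.p. every candidate in the first group has a cell $A$ that meets $Q_1$ and satisfies $\ell_1(A)\ge h:=n^{-3\delta}$ and $\mu(A)\ge n^{-4/5-O(\delta)}$. As $r$ is fixed, $\mu(A\cap Q_1^+)\gtrsim\mu(A)$. For the ripple with this $h$, Proposition 7(a) and Chernoff's bound give $\mathrm D(A)\gtrsim h^\alpha\mu(A)$ w.h.p. Hence $\hat f\gtrsim h^\alpha/m$ on a set of positive measure where $f=0$.

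*Claim 3. If $p\ge n^\theta$ with $\theta>0$ and $y(\theta)>1$, then $\|\hat f-f\|_\infty\ge n^{y(\theta)-1-\nu-\varepsilon}$ for each $\varepsilon>0$.*

Use the plateau with $\lambda=1$. For small $\iota>0$, choose $v$ with $\theta\psi(v)^2=1+\nu/k-\iota$. Then $y':=\theta\psi'(v)$ exceeds one, and it tends to $y(\theta)$ as $\iota\to0$. Let $\delta$ be much smaller than $\iota$ and $y'-1$. Take $\mathbf a=(-v,\dots,-v)$, so that $\theta H=1+\nu/k-\iota-y'$.

Consider $m'=\lfloor m^{1/k}\rfloor$ independent copies of the process at time $t=(\theta-\delta)\log n$. By (1), w.h.p. each copy is refined by its own $\mathcal A_p$. In the $b$th copy, let $U_b$ be the union of the cells counted by $V$ in Lemma 5. Each of these cells has volume $n^{-y'+O(\delta)}$.

If $H\le0$, Lemma 5(a) shows that w.h.p. at least half of the sets $U_b$ have volume at least $n^{-\theta\psi(v)^2-O(\delta)}$. If $H>0$, Lemma 5(b) and Chernoff's bound show that w.h.p. at least $n^{y'-1+\iota-O(\delta)}$ of them are nonempty. In both cases,
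$$\sum_b\mu(U_b)\ge n^{-1+\iota-O(\delta)}.$$
By Lemma 4(b), $\mathbb P(x\in U_b)\le n^{-\theta\psi(v)^2+O(\delta)}$ for $x\in Q_1$. Therefore
$$\mathbb E\sum_{b\ne b'}\mu(U_b\cap U_{b'})\le n^{-2+2\iota+O(\delta)}.$$
So w.h.p. the set $U=\bigcup_bU_b$ has volume at least $n^{-1+\iota/2}$ and contains an observation.

Let $X_i$ be the first observation in $U$. In one of the $m'$ partitions, the tree takes a value at least $2W$ on the cell $A$ of $X_i$, where $W=n^{y'-1-O(\delta)}\to\infty$. Choose a cell $A'$ of the same partition that shares part of a face with $A$. Given the partitions, $i$ and $X_i$, the other observations have densities at most $2\|f\|_\infty$, because $\mathrm P(U)\le1/2$. The value of the tree on $A'$ thus has bounded conditional mean. Hence w.h.p. one of the $m'$ trees has a jump of size at least $W$ across a face.

Let $\pi$ be the conditional probability, given the data, that a candidate has such a jump. We have shown that $(1-\pi)^{m'}\to0$ in probability. It follows that $(1-\pi^k)^m\to0$ in probability. Indeed, for any numerical sequence with $(1-\pi)^{m'}\to0$, every subsequence has a further subsequence along which $\pi\to1$ or $m'\pi\to\infty$, and $m\pi^k\ge(m'\pi)^k$.

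So w.h.p. all candidates in some group have such a jump. Different candidates almost surely use different cutting hyperplanes, and hence $\hat f$ has a jump of size at least $W/m$. Since $f$ is continuous, $\|\hat f-f\|_\infty\ge W/(2m)$.

*Claim 4. If $p\ge n^\theta$ with $\theta=T_0/(T_0+1)$, then $\|\hat f-f\|_\infty\ge n^{\theta-1-O(\delta)}$.*

Use the same plateau, which is Lipschitz. For a candidate $\mathcal A$, write $g=f_{\mathrm D,\mathcal A}$ and $\bar g=f_{\mathrm P,\mathcal A}$. Expanding the squares gives
$$\int(g-f)\,d\mathrm D=\|g-\bar g\|_2^2-\|f-\bar g\|_2^2+\int(2\bar g-f)\,d(\mathrm D-\mathrm P).\tag{11}$$
The last term has absolute mean $O(n^{-1/2})$. By Lemma 4(a) for uniform $x$ and by (1), $\mathbb E\|f-\bar g\|_2^2\lesssim n^{-\theta/(2d)}$. Since $T_0\ge3d$, both bounds are polynomially smaller than $n^{\theta-1}=n^{-\theta/T_0}$.

Apply Lemma 5(a) with $\mathbf a=(-1,\dots,-1)$, for which $I=1$ and $H=-1$. W.h.p., the union $U$ of the cells of volume at most $w=n^{-2\theta+O(\delta)}$ satisfies $\mathrm P(U)\ge n^{-\theta-O(\delta)}$ and $\mathrm D(U)\ge\mathrm P(U)/2$. Since $nw\to0$, each occupied cell $A\subset U$ has $\mathrm P(A)\le\mathrm D(A)/2$. Thus
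$$\|g-\bar g\|_2^2\ge\sum_{A\subset U}\frac{\mathrm D(A)^2}{4w}\ge\frac{\mathrm D(U)}{4nw}\ge n^{\theta-1-O(\delta)}.$$
Now average (11) over the selected trees. The first term is always nonnegative, and w.h.p. it satisfies the last bound for at least half of the trees. The other two terms are negligible, by Markov's inequality applied to the sums of their absolute values over all candidates. Since $\int(\hat f-f)\,d\mathrm D\le\|\hat f-f\|_\infty$ almost surely, the claim follows.

It remains to combine the claims. Suppose that $\gamma=\nu$. Use Claim 2 if $p\le n^{4/5}$. Otherwise use Claim 3 with $\theta=4/5$, noting that $y(4/5)>1$.

Suppose that $\gamma<\nu$, and put $\theta=T_0\gamma\in(0,1)$. Use Claim 1 if $p\le n^\theta$. If $p>n^\theta$ and $\gamma=\gamma_0$, then $y(\theta)=1+\nu-\gamma>1$, and Claim 3 applies. In the remaining case $\gamma=1/(T_0+1)$, and Claim 4 applies. ∎

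## 6 Conclusion

We have found the exact $L_1$ exponents of best-scored random density forests of subpolynomial size under all three tail assumptions. For $d\ge2$, we have also found the exact $L_\infty$ exponent for every polynomial forest size and every fixed number of candidates. Selection has a polynomial effect in both norms: it removes the rare trees that damage a large forest under heavy tails, and it reduces the number of trees needed for uniform accuracy. Three questions remain open: the exact subpolynomial factors, the exact exponent of the expected $L_1$ error for each fixed $k\ge2$ under polynomial tails, and the optimal $L_\infty$ exponent for small forests when $d=1$.
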